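\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumption}{Assumption $\mathbf{A}_\rho$}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ea}{\eta_{\mathsf a}}
\newcommand{\ec}{\eta_{\mathsf c}}
\newcommand{\muc}{\mu_{\mathsf c}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\alg}{\texttt{Ent-AC}}

\title{Entropy-Regularized Actor-Critic Without a Tracking Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Labbi,
Mangold, Tiapkin and Moulines for entropy-regularized actor--critic with a
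learned critic. The theorem yields an $\epsilon$-optimal regularized value from
$\tilde O(1/\epsilon)$ samples. Its original proof follows the critic as it
tracks a moving target, which couples the errors of the actor and the critic.
We show that the critic can be analyzed alone, for an arbitrary sequence of
exploratory policies, from one Cauchy--Schwarz inequality. The properties of the
objective that the actor needs all follow from the performance difference
identity. The resulting bound has three terms instead of five, holds under
weaker conditions, and implies the original one.
\end{abstract}

\section{Introduction}

Actor--critic (AC) methods improve a policy using a value estimate that is
learned at the same time \cite{konda}. Each of the two updates disturbs the
other: an error in the critic misdirects the actor, and a step of the actor moves
the target of the critic. Much of the work in a finite-time analysis goes into
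this feedback loop.

Recently, Labbi, Mangold, Tiapkin and Moulines \cite{labbi} analyzed \alg, a
tabular entropy-regularized AC method that makes $H$ temporal-difference (TD)
updates between consecutive actor updates. Their main theorem gives global
convergence of the last iterate with $\tilde O(1/\epsilon)$ samples. To prove it,
they bound the motion of the target by the size of the actor's step, bound that
step by the error of the critic, and solve the resulting recursions. The argument
uses twenty lemmas, stated in their Appendices C--G, together with the gradient,
smoothness and \L{}ojasiewicz lemmas of \cite{mei}.

In this paper, we show that \emph{the feedback loop does not have to be
analyzed}. All targets lie in one bounded box, and the inner loop multiplies the
effect of any change of target by a factor that is exponentially small in $H$. The
bound of \cite{labbi} already contains a term of this size, so nothing is lost by
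letting the target jump across the whole box at every iteration. Our
contributions are the following.
\begin{itemize}
\item We analyze the critic without reference to the actor's update. A TD step
replaces one coordinate of the error by a nonnegative combination of two
coordinates, plus centered noise. Cauchy--Schwarz for this combination controls
both the initial error and the accumulated noise, for every step size in $(0,1]$.
\item We derive the three properties of the objective that the actor needs from a
single identity, in a few lines each. Since the actor changes one logit at a time,
a one-variable computation replaces the bound on the Hessian.
\item We recover the theorem of \cite{labbi} with its explicit constants, and find
that two of its five terms can be deleted. We use no outside result other than
textbook inequalities (Cauchy--Schwarz, Jensen, Minkowski and Pinsker).
\end{itemize}
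Table~\ref{tab} compares the two analyses. Section~\ref{sec:related} reviews
earlier work and Section~\ref{sec:background} sets up the problem. We treat the
exact critic in Section~\ref{sec:exact} and the learned critic in
Section~\ref{sec:general}. The six lemmas are proved in
Appendices~\ref{app:exact}--\ref{app:critic}, and Appendix~\ref{app:compare}
converts our bound into the original statement.

\begin{table}[t]
\centering\small
\caption{Two analyses of the same algorithm.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
 & Labbi et al.\ \cite{labbi} & This paper\\
\midrule
Lipschitz bound on the critic's target & needed & not needed\\
Displacement bound for the projection & needed & not needed\\
Actor's step enters the critic's recursion & yes & no\\
Smoothness of the objective & all directions, from \cite{mei} & one logit, proved here\\
Critic step size & $\ec\le(1-\gamma)^2\rmin\tau/40$ & $\ec\le1$\\
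Projection threshold $\tau$ & exponentially small in $1/\rmin$ & independent of $\rho$\\
Terms in the final bound & five & three\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}\label{sec:related}

\paragraph{Policy Gradient Methods.}
The performance difference identity is due to Kakade and Langford \cite{kakade},
and its regularized form is standard. Mei et al.\ \cite{mei} proved smoothness and
a non-uniform \L{}ojasiewicz inequality for the regularized softmax objective.
Lemmas~\ref{lem:pl} and~\ref{lem:logit} are versions of these results. Liu, Li and
Wei \cite{liu} showed, for exact gradients, that statewise improvement bounds can
replace global smoothness, and our treatment of the actor is in that spirit.
Keeping action probabilities above a threshold was used in
\cite{zhang,labbifed,labbibeyond}, and the operator studied here is that of
\cite{labbi}. A bound on the gradient noise by the gradient itself appears for
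bandits in \cite{meibandit}. For \alg\ it is the key observation of \cite{labbi},
which we keep. Our actor recursion then follows the usual analysis of biased
stochastic gradients \cite{ajalloeian}.

\paragraph{Temporal-Difference Learning.}
Splitting the error into a transient part and a fluctuation is a standard tool in
linear stochastic approximation; see \cite{durmus}. Samsonov et al.\
\cite{samsonov} base their analysis of TD on the exponential stability of the
transient part. The recent preprint \cite{tabulartd} combines this splitting with
the nonnegativity of the tabular update matrices, in a study of the Bellman error.
Lemma~\ref{lem:critic} is an elementary instance of this approach.

\paragraph{Convergence Analysis of Actor--Critic.}
Coupled recursions for the actor and the critic are central to single-loop
analyses \cite{olshevsky,kumar,hamza}. Nested loops are known to allow the two to
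be separated, as noted in \cite{hamza}. With entropy regularization, natural AC is
analyzed in \cite{cayci}, and mirror descent AC with exact expectations in
\cite{zorba}. The closest work is \cite{labbi}, which contains the only earlier
proof of the theorem that we know of. The crude bound on the change of target also
occurs there, after the tracking analysis, in the estimate of the constant $B$. We
show that it suffices by itself.

\section{Background}\label{sec:background}

\paragraph{Markov Decision Process.}
Let $\cS$ and $\cA$ be finite sets of states and actions, with $|\cA|\ge2$
(otherwise every policy is optimal), and put $N=|\cS||\cA|$. The transition kernel
is $\mathsf P$, the reward $r$ takes values in $[0,1]$, the discount factor is
$\gamma\in(0,1)$, and the initial distribution is $\rho$. Policies are softmax
policies, $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. We write $\pi_s=\pi(\cdot|s)$,
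and $\pi(x)=\pi(a|s)$ for $x=(s,a)$. If $\mathsf P_\pi$ is the state kernel under
$\pi$, the occupancy measure
$d_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\rho\mathsf P_\pi^t$ satisfies
\begin{equation}\label{eq:flow}
d_\pi=(1-\gamma)\rho+\gamma\,d_\pi\mathsf P_\pi .
\end{equation}
Let $\nu_\pi(s,a)=d_\pi(s)\pi(a|s)$. We write $\|\cdot\|$ for the Euclidean norm and
$\|f\|_\nu^2=\sum_x\nu(x)f(x)^2$. As in \cite{labbi}, the following assumption is in
force throughout.

\begin{assumption}
$\rmin:=\min_s\rho(s)>0$.
\end{assumption}

\paragraph{Entropy-regularized RL.}
Fix a temperature $\lambda>0$. With $(X_t)$ the sequence of state--action pairs, define
\begin{gather*}
v_\pi(s)=\E^\pi_s\sum_{t\ge0}\gamma^t\bigl(r(X_t)-\lambda\log\pi(X_t)\bigr),
\qquad q_\pi=r+\gamma\mathsf Pv_\pi,\\
A_\pi(s,a)=q_\pi(s,a)-\lambda\log\pi(a|s)-v_\pi(s).
\end{gather*}
The Bellman equation reads $\sum_a\pi(a|s)A_\pi(s,a)=0$. The objective is
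$J(\pi)=\sum_s\rho(s)v_\pi(s)$, its supremum is $J^\star$, and
$\Delta(\pi)=J^\star-J(\pi)$. We use the constants
\[
V=\frac{1+\lambda\log|\cA|}{1-\gamma},\qquad M=V+\lambda,\qquad
\ell=\frac{M}{(1-\gamma)^2},\qquad \bar\tau=\frac{e^{-V/\lambda}}{2|\cA|}.
\]
Since entropies lie in $[0,\log|\cA|]$,
\begin{equation}\label{eq:box}
0\le v_\pi\le V,\qquad 0\le q_\pi\le1+\gamma V=V-\lambda\log|\cA| .
\end{equation}

\begin{lemma}[Performance difference]\label{lem:pd}
For all policies $\pi,\pi'$, we have
$(1-\gamma)(J(\pi')-J(\pi))=\sum_sd_{\pi'}(s)\,G_s(\pi',\pi)$, where
\begin{align*}
G_s(\pi',\pi)&=\sum_a\pi'(a|s)\bigl(q_\pi(s,a)-\lambda\log\pi'(a|s)\bigr)-v_\pi(s)\\
&=\langle\pi'_s-\pi_s,A_\pi(s,\cdot)\rangle-\lambda\KL(\pi'_s\|\pi_s).
\end{align*}
This also holds for $\lambda=0$.
\end{lemma}

\paragraph{Entropy-regularized AC.}
Fix a threshold $\tau\in(0,\bar\tau]$. In each state, the operator $\cU_\tau$ raises
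to $\tau$ every probability below $\tau$, and takes the added mass from a most
likely action. Ties are broken in any way. Let $\pi^{x,t}$ be the policy obtained
from $\pi$ by adding $t$ to the logit of the pair $x$.

The algorithm \alg\ of \cite{labbi} starts from a policy $\pi_0=\pi_{\theta_0}$ and a
vector $\hat q_{-1}\in\mathbb R^N$. Iteration $k\ge0$ has two parts, and every
sample is drawn afresh.
\begin{description}
\item[I: Critic.] Set $\hat q=\hat q_{k-1}$ and repeat the following $H$ times. Draw
$X\sim\nu_{\pi_k}$, then $X'=(S',a')$ with $S'\sim\mathsf P(\cdot|X)$ and
$a'\sim\pi_k(\cdot|S')$, and update
\[
\hat q(X)\leftarrow(1-\ec)\hat q(X)
+\ec\bigl[r(X)+\gamma\bigl(\hat q(X')-\lambda\log\pi_k(X')\bigr)\bigr].
\]
Call the result $\hat q_k$.
\item[II: Actor.] Let $\hat A_k=\mathsf C_{\pi_k}(\hat q_k-\lambda\log\pi_k)$, where
$(\mathsf C_\pi f)(s,a)=f(s,a)-\sum_b\pi(b|s)f(s,b)$. Draw $Y\sim\nu_{\pi_k}$ and set
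\[
\pi_{k+1}=\cU_\tau\bigl(\pi_k^{Y,t}\bigr),\qquad t=\frac{\ea\hat A_k(Y)}{1-\gamma}.
\]
\end{description}
We write $\Delta_k=\Delta(\pi_k)$ and $E_0=\|\hat q_{-1}-q_{\pi_0}\|^2$. The symbol
$\E_k$ denotes expectation conditional on everything that precedes iteration $k$.

\section{Analysis of \alg: Exact Critic Case}\label{sec:exact}

This section states three consequences of Lemma~\ref{lem:pd}, which settle the case
$\hat q_k=q_{\pi_k}$ and are reused in the general case. The proofs are in
Appendix~\ref{app:exact}. Put
\[
g_\pi(x)=\frac{\nu_\pi(x)A_\pi(x)}{1-\gamma},\qquad
\kappa=(1-\gamma)\rmin\tau,\qquad \mu=\lambda(1-\gamma)\rmin^2\tau^2 .
\]

\paragraph{Controlling the smallest probability.}
A very unlikely action earns an entropy bonus that exceeds any difference of
$q$-values. Moving mass towards it therefore increases the objective.

\begin{lemma}[Projection]\label{lem:proj}
For every $\tau\in(0,\bar\tau]$ and every policy $\pi$, we have $\cU_\tau(\pi)\ge\tau$ and
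\[
J(\cU_\tau(\pi))-J(\pi)\ \ge\ \lambda\rmin\log(\bar\tau/\tau)\sum_x(\tau-\pi(x))_+\ \ge\ 0 .
\]
\end{lemma}

By \eqref{eq:flow}, $\pi\ge\tau$ implies $\nu_\pi\ge\kappa$. In that case $g_\pi$
controls both the suboptimality and the second moment of the actor's step.

\begin{lemma}[\L{}ojasiewicz and growth inequalities]\label{lem:pl}
If $\pi\ge\tau$, then
\[
2\mu\,\Delta(\pi)\le\|g_\pi\|^2,\qquad
\frac{\|A_\pi\|_{\nu_\pi}^2}{(1-\gamma)^2}\le\frac{\|g_\pi\|^2}{\kappa}.
\]
\end{lemma}

\paragraph{Convergence with an exact critic.}
The next lemma identifies $g_\pi$ as the gradient with respect to the logits. It
gives smoothness in the only directions that the actor uses.

\begin{lemma}[Changing one logit]\label{lem:logit}
For every policy $\pi$, pair $x$ and $t\in\mathbb R$,
\[
\bigl|J(\pi^{x,t})-J(\pi)-t\,g_\pi(x)\bigr|\le\ell t^2/2 .
\]
\end{lemma}

Apply Lemmas~\ref{lem:proj} and~\ref{lem:logit} to the actor's update and average
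over $Y$. With $g=g_{\pi_k}$ and $\nu=\nu_{\pi_k}$, we obtain, for any critic,
\begin{equation}\label{eq:ascent}
\E_k\Delta_{k+1}\le\Delta_k-\frac{\ea}{1-\gamma}\sum_x\nu(x)g(x)\,\E_k\hat A_k(x)
+\frac{\ell\ea^2}{2(1-\gamma)^2}\,\E_k\|\hat A_k\|_\nu^2 .
\end{equation}

\begin{theorem}\label{thm:exact}
Let $\pi_0\ge\tau$ and $0<\ea\le\kappa/\ell$. If $\hat q_k=q_{\pi_k}$ for all $k$, then
$\E\Delta_K\le(1-\ea\mu)^K\Delta_0$ for all $K\ge0$.
\end{theorem}

This is the linear convergence established in \cite[Theorem~1]{labbi}. Our
constants $\ell$ and $\mu$ are at least as good as the ones used there (see
Appendix~\ref{app:compare}).

\section{Analysis of \alg: General Case}\label{sec:general}

We now let the critic be learned. Its error will be split into a part $u$ that is
small and a part $n$ that is centered. Their sizes are governed by
\[
\beta=\bigl(1-\ec(1-\gamma)\kappa\bigr)^H,\qquad \sigma^2=\frac{\ec M^2}{1-\gamma}.
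\]

\paragraph{Updating the Actor.}
A centered error does not affect the linear term of \eqref{eq:ascent}, so it costs
only $O(\ea^2)$ per iteration. The details are in Appendix~\ref{app:actor}.

\begin{lemma}[Actor recursion]\label{lem:actor}
Let $\pi_k\ge\tau$ and $0<\ea\le\kappa/(6\ell)$. Suppose that
$\hat q_k-q_{\pi_k}=u_k+n_k$, where $\E_kn_k=0$ and $\E_kn_k(x)^2\le\sigma^2$ for all
$x$. Then
\[
\E_k\Delta_{k+1}\le\Bigl(1-\frac{\ea\mu}2\Bigr)\Delta_k
+\frac{\ea}{(1-\gamma)^2}\Bigl(\E_k\|u_k\|^2+\frac32\ell\ea\sigma^2\Bigr).
\]
\end{lemma}

\paragraph{Updating the Critic.}
The inner loop provides such a decomposition. We take for $u_k$ the error that the
same samples would leave if the additive noise were removed. The proof is in
Appendix~\ref{app:critic}.

\begin{lemma}[Critic recursion]\label{lem:critic}
Let $0<\ec\le1$. Whatever $\pi_k$ and $\hat q_{k-1}$ are, we can write
$\hat q_k-q_{\pi_k}=u_k+n_k$, where $\E_kn_k=0$, $\E_kn_k(x)^2\le\sigma^2$ for all $x$, and
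\[
\E_k\|u_k\|^2\le\Bigl(1-\ec(1-\gamma)\min_x\nu_{\pi_k}(x)\Bigr)^H\|\hat q_{k-1}-q_{\pi_k}\|^2 .
\]
If $\pi_k\ge\tau$, the factor on the right is at most $\beta$.
\end{lemma}

\paragraph{Convergence of Actor-Critic.}
It remains to bound the error at the start of each inner loop. For this, the box
\eqref{eq:box} is enough.

\begin{theorem}\label{thm:main}
Let $0<\tau\le\bar\tau$, $\pi_0\ge\tau$, $0<\ea\le\kappa/(6\ell)$ and $0<\ec\le1$, and let
$H$ be such that $\beta\le1/4$. Put $R=\sqrt{E_0}+2\sqrt N(V+\sigma)$. Then, for all $K\ge0$,
\begin{equation}\label{eq:main}
\E\Delta_K\le\Bigl(1-\frac{\ea\mu}2\Bigr)^K\Delta_0
+\frac{2\beta R^2}{\mu(1-\gamma)^2}+\frac{3\ell\ea\sigma^2}{\mu(1-\gamma)^2}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:proj}, $\pi_k\ge\tau$ for all $k$. Let
$D_k=(\E\|\hat q_{k-1}-q_{\pi_k}\|^2)^{1/2}$ and write
\[
\hat q_k-q_{\pi_{k+1}}=u_k+n_k+(q_{\pi_k}-q_{\pi_{k+1}}).
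\]
Minkowski's inequality, Lemma~\ref{lem:critic} and \eqref{eq:box} give
\begin{equation}\label{eq:D}
D_{k+1}\le\sqrt\beta\,D_k+\sqrt N(\sigma+V).
\end{equation}
As $D_0=\sqrt{E_0}$ and $\sqrt\beta\le1/2$, induction shows that $D_k\le R$. Hence
$\E\|u_k\|^2\le\beta R^2$, and Lemma~\ref{lem:actor} yields
\begin{equation}\label{eq:rec}
\E\Delta_{k+1}\le\Bigl(1-\frac{\ea\mu}2\Bigr)\E\Delta_k
+\frac{\ea\mu}{2}\cdot\frac{2\beta R^2+3\ell\ea\sigma^2}{\mu(1-\gamma)^2}.
\end{equation}
Here $\ea\mu/2\le1/12$, because $\mu\le\lambda\le\ell$. Iterating gives \eqref{eq:main}.
\end{proof}

The three terms come from the initial policy, the bias of the critic and the
variance of the critic. To compare them with \cite{labbi}, we recall the constants
used there, writing $\Lambda=\lambda\log|\cA|$:
\begin{gather*}
\tau_\lambda=\min\Bigl\{\frac13\exp\Bigl(-\frac{16+8\gamma\Lambda}{\lambda(1-\gamma)^2\rmin}\Bigr),
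\frac1{3^8|\cA|^4}\Bigr\},\qquad L=\frac{8+4\lambda+8\Lambda}{(1-\gamma)^3},\\
\underline\mu=\frac{\lambda(1-\gamma)\rmin^2\tau_\lambda^2}{|\cS|},\qquad
\muc=\frac{(1-\gamma)^2\rmin\tau_\lambda}2,\qquad
\sigma_{\mathsf c}^2=\frac{36+4\lambda^2+36\Lambda^2}{(1-\gamma)^2},\\
\tilde C=\frac{2\gamma\sqrt N}{1-\gamma}\Bigl(V+\lambda\log\frac1{\tau_\lambda}+\frac{\lambda}{2\tau_\lambda}\Bigr),\\
B=2E_0+\frac{2\tilde C^2\rmin^2\tau_\lambda^2(2+\lambda^2+3\Lambda^2)}{L^2}
+\frac{\sigma_{\mathsf c}^2}5+\frac{2N(1+\Lambda^2)}{(1-\gamma)^2}.
\end{gather*}
Their Theorem~2 assumes
\begin{equation}\label{eq:hyp}
\tau=\tau_\lambda,\qquad \ea\le\frac{\kappa}{8L},\qquad
\ec\le\frac{(1-\gamma)\kappa}{40},\qquad
H\ge\frac{2\log(2+4\tilde C^2\ea^2)}{\ec\muc}.
\end{equation}
It bounds $\E\Delta_K$ by a numerical multiple of $T_1+\dots+T_5$, where
$b=(1-\ec\muc)^H$ and
\begin{gather*}
T_1=\Bigl(1-\frac{\ea\underline\mu}8\Bigr)^K\Delta_0,\qquad
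T_2=\frac{2L\ea^2K}{(1-\gamma)^2}\max\Bigl\{1-\frac{\ea\underline\mu}8,\sqrt b\Bigr\}^KE_0,\\
T_3=\frac{16\,bB}{\underline\mu(1-\gamma)^2},\qquad
T_4=\frac{256\,\ea^3\tilde C^2L(1+\Lambda^2)}{\underline\mu(1-\gamma)^4},\qquad
T_5=\frac{32L\ea\ec\sigma_{\mathsf c}^2}{(1-\gamma)^2\muc\underline\mu}.
\end{gather*}
In their Appendix~E the multiple is $1$. Their proof takes $\pi_0\ge\tau_\lambda$ for
granted, since their Lemma~7 asserts this bound for all $k\ge0$. As the theorem
does not list this condition, we also cover initial policies that violate it.

\begin{corollary}[Theorem 2 of \cite{labbi}]\label{cor:original}
Assume \eqref{eq:hyp} and let $K\ge0$. If $\pi_0\ge\tau_\lambda$, then
$\E\Delta_K\le T_1+T_3+T_5$. For an arbitrary $\pi_0$, we have
$\E\Delta_K\le4T_1+T_2+T_3+T_5$.
\end{corollary}

The proof is in Appendix~\ref{app:compare}. The sample complexity follows directly
from \eqref{eq:main}, by making each of its terms at most $\epsilon/3$.

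\begin{corollary}[Sample complexity]\label{cor:samples}
Let $\tau,\pi_0,\ea,\ec$ be as in Theorem~\ref{thm:main}, and let $0<\epsilon\le V$. Then
$\E\Delta_K\le\epsilon$ whenever
\[
\ea\ec\le\frac{\mu(1-\gamma)^3\epsilon}{9\ell M^2},\qquad
H\ge\frac{\log\max\bigl\{4,\frac{6R^2}{\mu(1-\gamma)^2\epsilon}\bigr\}}{\ec(1-\gamma)\kappa},\qquad
K\ge\frac{2\log(3V/\epsilon)}{\ea\mu}.
\]
In particular, $K(H+1)=O(\epsilon^{-1}\log^2(1/\epsilon))$ samples suffice as $\epsilon\to0$.
\end{corollary}

Only the product $\ea\ec$ has to decrease with $\epsilon$. Keeping $\ec$ fixed gives the
regime of \cite{labbi}, with $H=O(\log(1/\epsilon))$. Since $T_4$ has disappeared, one
may instead keep $\ea$ fixed, and then $O(\log(1/\epsilon))$ actor updates suffice.
Moreover, $\tau_\lambda\le e^{-16|\cS|/\lambda}$, whereas the choice $\tau=\bar\tau$ makes
the sample complexity polynomial in $|\cS|$ and $1/\rmin$.

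\section{Conclusion}

The $\tilde O(1/\epsilon)$ guarantee for \alg\ rests on two facts. The sampling noise
of the actor is controlled by its gradient, as observed in \cite{labbi}. The error
of the critic is centered up to a remainder that is exponentially small in $H$,
however the policy has moved. Tracking remains relevant when $H$ is too small for
the critic to forget its starting point, a regime that neither theorem covers. Our
constants are also still exponential in $V/\lambda$, and it would be interesting to
know how much of this dependence is intrinsic to the algorithm.

\appendix

\section{Convergence with Exact Critic}\label{app:exact}

\begin{proof}[Proof of Lemma~\ref{lem:pd}]
Run $\pi'$ from $\rho$, and let $S_t$ be the state at time $t$. The sum
$\sum_t\gamma^t(\gamma v_\pi(S_{t+1})-v_\pi(S_t))$ telescopes to $-v_\pi(S_0)$. Adding it
to the regularized return gives
\[
J(\pi')-J(\pi)=\E\sum_{t\ge0}\gamma^t\bigl(q_\pi(X_t)-\lambda\log\pi'(X_t)-v_\pi(S_t)\bigr),
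\]
which is the identity with the first expression for $G_s$. The second expression
follows from the definition of $A_\pi$ and from $\langle\pi_s,A_\pi(s,\cdot)\rangle=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Let $\pi^+=\cU_\tau(\pi)$, and let $a_s$ be the most likely action selected in state $s$.
Since $\tau\le\bar\tau\le1/(2|\cA|^2)$, we have
$\pi^+(a_s|s)\ge1/|\cA|-|\cA|\tau\ge1/(2|\cA|)$. Thus $\pi^+\ge\tau$. If the action $a$
has been raised, then $\pi^+(a|s)=\tau$, and \eqref{eq:box} gives
\[
A_{\pi^+}(s,a)-A_{\pi^+}(s,a_s)\ge-V+\lambda\log\frac1{2|\cA|\tau}=\lambda\log(\bar\tau/\tau).
\]
Going from $\pi^+$ back to $\pi$ moves mass $(\tau-\pi(a|s))_+$ from each $a$ to $a_s$. Hence
\[
G_s(\pi,\pi^+)\le\langle\pi_s-\pi_s^+,A_{\pi^+}(s,\cdot)\rangle
\le-\lambda\log(\bar\tau/\tau)\sum_a(\tau-\pi(a|s))_+ .
\]
Now apply Lemma~\ref{lem:pd} and use $d_\pi\ge(1-\gamma)\rmin$.
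\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pl}]
For any $\pi'$ and $s$, put $y=\|\pi'_s-\pi_s\|_1$. By Pinsker's inequality,
\[
G_s(\pi',\pi)\le y\|A_\pi\|_\infty-\lambda y^2/2\le\|A_\pi\|_\infty^2/(2\lambda).
\]
Lemma~\ref{lem:pd} then gives $2\lambda(1-\gamma)\Delta(\pi)\le\|A_\pi\|_\infty^2$. Since
$\nu_\pi\ge\kappa$, we also have $\|g_\pi\|\ge\rmin\tau\|A_\pi\|_\infty$, which proves the
first inequality. The second follows from $\nu_\pi\le\nu_\pi^2/\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logit}]
Let $x=(s,a)$, $F(t)=G_s(\pi^{x,t},\pi)$ and $d(t)=d_{\pi^{x,t}}(s)$. The policy changes
only in state $s$, so Lemma~\ref{lem:pd} reads
\begin{equation}\label{eq:one}
(1-\gamma)\bigl(J(\pi^{x,t})-J(\pi)\bigr)=d(t)F(t).
\end{equation}
Put $p=\pi^{x,t}(a|s)$ and $z=\log\frac p{1-p}$. As functions of $t$, they satisfy $z'=1$ and
\[
p'=p(1-p)=\frac1{2+2\cosh z}\le\frac1{4+z^2}.
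\]
The other actions have probabilities $(1-p)w(a')$, for a distribution $w$ that does
not depend on $t$. The number $c=\sum_{a'\ne a}w(a')(q_\pi(s,a')-\lambda\log w(a'))$ lies
in $[0,V]$ by \eqref{eq:box}, and
\begin{gather*}
F=p\bigl(q_\pi(x)-\lambda\log p\bigr)+(1-p)\bigl(c-\lambda\log(1-p)\bigr)-v_\pi(s),\\
F'=p(1-p)\bigl(q_\pi(x)-c-\lambda z\bigr),\qquad F''=(1-2p)F'-\lambda p(1-p).
\end{gather*}
Therefore $|F'|\le M/4$ and $|F''|\le M/2$. At $t=0$ we have $F=0$. Solving this equation
for $v_\pi(s)$ gives $A_\pi(x)=(1-p)(q_\pi(x)-c-\lambda z)$ there, so $F'(0)=\pi(x)A_\pi(x)$.

The same computation controls $d(t)$. Apply it with $\lambda=0$ and with the indicator of
the state $s$ as the reward. Then $(1-\gamma)J(\pi^{x,t})$ becomes $d(t)$ and $M$ becomes
$1/(1-\gamma)$, so \eqref{eq:one} and the bound on $F'$ give $|d(t)-d(0)|\le|t|/(4(1-\gamma))$.
Returning to the original problem,
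\begin{align*}
|d(t)F(t)-t\,d(0)F'(0)|&\le|d(t)-d(0)|\,|F(t)|+|F(t)-tF'(0)|\\
&\le\frac{Mt^2}{16(1-\gamma)}+\frac{Mt^2}4\le\frac{Mt^2}{2(1-\gamma)}.
\end{align*}
Since $d(0)F'(0)=(1-\gamma)g_\pi(x)$, dividing by $1-\gamma$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Here $\pi_k\ge\tau$ and $\hat A_k=A_{\pi_k}$. By \eqref{eq:ascent} and Lemma~\ref{lem:pl},
\[
\E_k\Delta_{k+1}\le\Delta_k-\ea\Bigl(1-\frac{\ell\ea}{2\kappa}\Bigr)\|g_{\pi_k}\|^2
\le(1-\ea\mu)\Delta_k .\qedhere
\]
\end{proof}

\section{General Analysis of \alg: Actor Recursion}\label{app:actor}

\begin{proof}[Proof of Lemma~\ref{lem:actor}]
Drop the subscripts $k$ and $\pi_k$ from $u,n,g,\nu,A,\hat A,\mathsf C$. We have
$\hat A=A+\mathsf Cu+\mathsf Cn$. Also $\|\mathsf Cf\|_\nu\le\|f\|_\nu\le\|f\|$, because a variance
is at most the corresponding second moment. Since $\E_kn=0$ and $\nu^2\le\nu$,
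\[
\frac1{1-\gamma}\sum_x\nu(x)g(x)\,\E_k\hat A(x)
=\|g\|^2+\E_k\Bigl\langle g,\frac{\nu\,\mathsf Cu}{1-\gamma}\Bigr\rangle
\ge\frac{\|g\|^2}2-\frac{\E_k\|u\|^2}{2(1-\gamma)^2}.
\]
For the quadratic term,
\begin{equation}\label{eq:second}
\E_k\|\hat A\|_\nu^2\le3\bigl(\|A\|_\nu^2+\E_k\|u\|^2+\sigma^2\bigr).
\end{equation}
Insert both bounds in \eqref{eq:ascent}. The second inequality of Lemma~\ref{lem:pl} and
$\ell\ea\le\kappa/6$ give
\[
\E_k\Delta_{k+1}\le\Delta_k-\frac{\ea}4\|g\|^2
+\frac{\ea}{(1-\gamma)^2}\Bigl(\frac34\E_k\|u\|^2+\frac32\ell\ea\sigma^2\Bigr).
\]
Finally, $\|g\|^2\ge2\mu\Delta_k$ by the first inequality of Lemma~\ref{lem:pl}.
\end{proof}

\section{General Analysis of \alg: Critic Recursion}\label{app:critic}

\begin{proof}[Proof of Lemma~\ref{lem:critic}]
Condition on the past, and write $\pi=\pi_k$, $\nu=\nu_\pi$, $\eta=\ec$ and
$W=q_\pi-\lambda\log\pi$. A TD step changes the error $f=\hat q-q_\pi$ only at $X$, where
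\[
f^+(X)=(1-\eta)f(X)+\eta\gamma f(X')+\eta\xi,\qquad \xi=r(X)+\gamma W(X')-q_\pi(X).
\]
Let $u$ follow this recursion with $\xi$ removed, starting from $\hat q_{k-1}-q_\pi$. Then
$n=f-u$ follows the full recursion, starting from $0$. Define $u_k$ and $n_k$ as their values
after $H$ steps. With $\alpha=1-\eta(1-\gamma)$, Cauchy--Schwarz gives, for all real $y,y'$,
\begin{equation}\label{eq:cs}
\bigl((1-\eta)y+\eta\gamma y'\bigr)^2\le\alpha\bigl((1-\eta)y^2+\eta\gamma y'^2\bigr).
\end{equation}

\emph{Bounding $u$.} By \eqref{eq:flow}, $\gamma\,\mathbb P(X'=x)\le\nu(x)$ for all $x$. Given the
current $u$, \eqref{eq:cs} therefore yields $\E u^+(X)^2\le\alpha\|u\|_\nu^2$. Hence
\[
\E\|u^+\|^2=\|u\|^2-\|u\|_\nu^2+\E u^+(X)^2
\le\bigl(1-\eta(1-\gamma)\min_x\nu(x)\bigr)\|u\|^2 ,
\]
and we iterate $H$ times.

\emph{Bounding $\xi$.} The function $\log^2$ is concave on $[e,\infty)$, so Jensen's inequality gives
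\[
\sum_a\pi(a|s)\log^2\pi(a|s)\le\sum_a\pi(a|s)\log^2\frac e{\pi(a|s)}\le(1+\log|\cA|)^2 .
\]
Together with \eqref{eq:box} and Minkowski's inequality, this shows that
\begin{equation}\label{eq:W}
\sum_a\pi(a|s)W(s,a)^2\le M^2\qquad\text{for all }s .
\end{equation}
By the Bellman equation, $\xi=\gamma(W(X')-\E[W(X')|X])$. Thus $\E[\xi|X]=0$ and $\E[\xi^2|X]\le M^2$.

\emph{Bounding $n$.} Suppose that $\E n=0$ and $\E n(x)^2\le\sigma^2$ for all $x$, as is true at the
start. The next sample $(X,X')$ is independent of $n$. Given this sample, $\xi$ is a constant, while
$(1-\eta)n(X)+\eta\gamma n(X')$ has mean zero and, by \eqref{eq:cs}, second moment at most
$\alpha^2\sigma^2\le\alpha\sigma^2$. Averaging over $X'$, we obtain
\[
\E[n^+(X)\,|\,X]=0,\qquad \E[n^+(X)^2\,|\,X]\le\alpha\sigma^2+\eta^2M^2=\sigma^2 .
\]
Given $X$, every other coordinate keeps its law. Both properties thus pass to $n^+$, and by
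induction they hold for $n_k$.
\end{proof}

\section{Recovering the Original Statement}\label{app:compare}

We prove Corollary~\ref{cor:original}. Assume \eqref{eq:hyp}, so that $\tau=\tau_\lambda$.

\paragraph{Checking the hypotheses.}
We have $V-\Lambda=(1+\gamma\Lambda)/(1-\gamma)$, so the first entry of the minimum defining
$\tau_\lambda$ is at most $e^{-8(V-\Lambda)/\lambda}$. From $\min\{y,y'\}\le y^{1/4}y'^{3/4}$ we get
\begin{equation}\label{eq:tau}
\tau_\lambda\le\frac{e^{-2V/\lambda}}{3^6|\cA|}\le\frac12e^{-V/\lambda}\,\bar\tau .
\end{equation}
Next, $L\ge4\ell$, so $\ea\le\kappa/(6\ell)$, and clearly $\ec\le1$. The condition on $H$ gives
$b\le1/4$. Hence $\beta=(1-2\ec\muc)^H\le b^2\le b/4$.

\paragraph{Comparing the bounds.}
We have $\mu=|\cS|\underline\mu\ge\underline\mu$, so the first term of \eqref{eq:main} is at most $T_1$.
Since $V\ge\lambda\log2$, we have $M\le3V$ and $\sigma^2\le M^2/40\le V^2$. Since
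$V^2\le2(1+\Lambda^2)/(1-\gamma)^2$, we have $B\ge2E_0+NV^2$ and $\sigma_{\mathsf c}^2\ge18V^2$.
Using also $\muc\le1-\gamma$, we find
\[
2\beta R^2\le\frac b2\bigl(2E_0+32NV^2\bigr)\le16\,bB,\qquad
3\ell\sigma^2\le\frac{27L\ec V^2}{4(1-\gamma)}\le\frac{L\ec\sigma_{\mathsf c}^2}{\muc}.
\]
The other two terms of \eqref{eq:main} are thus at most $T_3$ and $T_5$. This proves the corollary
when $\pi_0\ge\tau$, which is the case treated by the proof in \cite{labbi}.

\paragraph{Initial policies below the threshold.}
Suppose that $\pi_0(x)<\tau$ for some $x$, and let $K\ge1$, the case $K=0$ being trivial. Only
iteration $0$ is affected. There, \eqref{eq:D} holds with $1$ in place of $\beta$, which still gives
$D_1\le R$. So \eqref{eq:rec} holds for all $k\ge1$, and it remains to bound $\E\Delta_1$.

Let $t$ be the first actor step. Lemma~\ref{lem:logit} gives
$J(\pi_0^{Y,t})+J(\pi_0^{Y,-t})\ge2J(\pi_0)-\ell t^2$. The two terms on the left are at most
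$J(\pi_1)$ and $J^\star$, so $\Delta_1\le2\Delta_0+\ell t^2$. Inequalities \eqref{eq:second} and
\eqref{eq:W} need no lower bound on the policy, and the latter gives
$\|A_{\pi_0}\|_{\nu_{\pi_0}}\le M$. Hence
\[
\ell\,\E t^2\le\frac{3\ell\ea^2(2M^2+E_0)}{(1-\gamma)^2}
\le\frac{\kappa^2M}6+\frac{3\ell\ea^2E_0}{(1-\gamma)^2}.
\]
By \eqref{eq:tau}, Lemma~\ref{lem:proj} applies with threshold $2\tau$ and gives
$\Delta_0\ge\rmin V\tau\ge\kappa^2M/6$. Therefore
$\E\Delta_1\le3\Delta_0+3\ell\ea^2E_0/(1-\gamma)^2$. Iterating \eqref{eq:rec} from $k=1$, and using
$\ea\mu/2\le1/12$ and $4\ell\le L$, we conclude that
\[
\E\Delta_K\le\Bigl(1-\frac{\ea\mu}2\Bigr)^K\Bigl(4\Delta_0+\frac{L\ea^2E_0}{(1-\gamma)^2}\Bigr)+T_3+T_5
\le4T_1+T_2+T_3+T_5 .
\]
This completes the proof of Corollary~\ref{cor:original}.\qed

\end{document}
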